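# Covert Communication with a Jammer over Unknown Continuous-Time Multipath Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the help of a jammer, Alice can send Bob a number of bits proportional to $WT$, using bandwidth $W$ for $T$ seconds, without being detected by warden Willie. This holds even when her path-loss to Willie is unknown. We find the order of the covert throughput when her multipath channel to Willie is unknown to her and to the jammer, but may be known to Willie. Suppose delays are at most $D$, Doppler shifts are at most $B$, and the secret key is unlimited. Let $L=\max(1,WD)\max(1,BT)$, and assume $L\le WT/16$. At fixed powers per unit bandwidth, the optimal throughput is: 1) $\Theta(WT/\sqrt L)$ if the jammer obeys a fourth-moment limit on its power density; and 2) $\Theta(WT/L^{1/3})$ if it obeys only an average power limit and Bob can cancel it. The converses cover arbitrary codes and jamming distributions within these limits, including jammers that know the key and whether Alice transmits, though not her message. They need only a direct path of slightly uncertain gain and one echo of arbitrarily small fixed amplitude. In particular, at fixed bandwidth, one echo with an unknown Doppler shift rules out a positive covert rate: the two laws become $\Theta(\sqrt T)$ and $\Theta(T^{2/3})$.

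## I. Introduction

In covert communication, a transmitter (Alice) must reach a receiver (Bob) while a warden (Willie) remains unable to tell whether she has transmitted. On additive white Gaussian noise (AWGN) channels, Bash *et al.* [1] proved a square-root law (SRL): $n$ channel uses carry on the order of $\sqrt n$ covert bits. Wang *et al.* [2] and Bloch [3] found the constants. A friendly jammer offers a way past this law. Sobers *et al.* [4] showed that a jammer with random power permits a positive rate, even if it does not know when Alice transmits. Lee *et al.* [5] obtained positive rates when Alice knows the interference.

These gains require that the jamming conceal every feature of Alice's signal as it arrives at Willie, and a physical channel can add features. Timing offsets, for example, undermine the direct continuous-time version of the discrete-time scheme [6]. Li, Towsley and Goeckel [7] therefore asked whether a positive rate survives in continuous time. They showed that it does, even with unknown timing and path-loss, by having the jammer send decoys that cover the possible forms of Alice's received signal; see also [8], [9]. Their channel has one path. With several paths, the jammer has many more forms to cover, and it is not clear that any design can cover them all.

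The closest earlier results concern block fading in discrete time. A fixed number of blocks is treated in [4]. Goeckel *et al.* [10] gave upper and lower bounds on the throughput when the interference changes many times per codeword, and Huang *et al.* [11] studied jamming over fast-varying channels. These works fix a statistical model for the interference, so they do not limit what a better jammer could do. Without a jammer, the SRL is known for block fading [12] and for an unknown warden channel [13]. The recent converse of [14] assumes a Gaussian background of known variance. We know of no earlier converse that rules out a positive rate for all power-limited jammers when Willie has one antenna and the jammer can fill his entire signal space.

Here we optimize over the code and the jammer together. Covertness is required for every Alice-to-Willie channel with total path amplitude at most one, delays at most $D$, and Doppler shifts at most $B$. The governing quantity is the number of resolvable delay–Doppler cells,
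$$L=\max(1,WD)\,\max(1,BT).$$
For $L\le WT/16$, fixed powers per unit bandwidth, and an unlimited key, Theorem 3 gives the following optimal throughputs.

| Channel uncertainty | Density-limited jammer | Power-limited jammer that Bob may cancel |
|---|---|---|
| General | $\Theta(WT/L^{1/2})$ | $\Theta(WT/L^{1/3})$ |
| Gain only ($L=1$) | $\Theta(WT)$ | $\Theta(WT)$ |
| Static echoes ($B=0$, $WD\ge1$) | $\Theta(T\sqrt{W/D})$ | $\Theta(TW^{2/3}D^{-1/3})$ |
| Moving echoes ($W$, $D$ and $B>0$ fixed) | $\Theta(T^{1/2})$ | $\Theta(T^{2/3})$ |

A density-limited jammer is one for which the output of every unit-energy matched filter has a bounded fourth moment. The first law is attained by an uninformed jammer that Bob treats as noise. Informing a density-limited jammer of Alice's activity, or revealing its waveform to Alice and Bob, therefore gains at most a constant factor.

The converses already hold for channels with two paths. An echo imprints a ripple on Alice's energy in the time–frequency plane. The jammer must mask each of about $L$ nearly orthogonal ripples, and Parseval's identity limits how well it can do so. The main work is to make this argument valid for arbitrary waveforms, including those in which Alice partly cancels the jamming.

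## II. System Model and Metrics

### A. System Model

Waveforms are complex baseband functions in $L^2(\mathbb R)$, and inner products are linear in the first argument. A path with delay $\tau$ and Doppler shift $\nu$ acts as the unitary operator
$$U_\lambda v(t)=e^{2\pi i\nu(t-\tau/2)}v(t-\tau),\qquad \lambda=(\tau,\nu).$$
For $\xi=(t,f)$, write $[\lambda,\xi]=\nu t-\tau f$. Then
$$U_\lambda U_\xi=e^{\pi i[\lambda,\xi]}U_{\lambda+\xi}=e^{2\pi i[\lambda,\xi]}U_\xi U_\lambda. \tag{1}$$
Alice, Bob and the jammer know only that the channel $G$ from Alice to Willie lies in
$$\mathcal G=\Big\{\sum_l a_lU_{(\tau_l,\nu_l)}:\ \sum_l|a_l|\le1,\ |\tau_l|\le D,\ |\nu_l|\le B\Big\}.$$

All randomness of the legitimate parties is collected in a key $\mathsf K$ of unlimited length, hidden from Willie. The message is uniform on $\{1,\dots,M\}$ and independent of $\mathsf K$. Alice's waveform $x$ is a function of the key and the message. The jammer sends $j_0$ if Alice is silent (hypothesis $H_0$) and $j_1$ if she transmits (hypothesis $H_1$). Both are functions of the key. Thus the model allows the jammer to know of Alice's activity, and allows Alice and Bob to know the jamming in advance. The jammer is *uninformed* if $j_0=j_1$ and this waveform is independent of $x$.

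Willie observes, on the whole time axis,
$$z=\begin{cases}j_0+N^{(w)},&H_0,\\ Gx+j_1+N^{(w)},&H_1.\end{cases}$$
As in [7], the jammer reaches Willie with unit gain. Under $H_1$, Bob observes $x+h_bj_1+N^{(b)}$, where $h_b$ is a constant. The noises are independent circular white Gaussian processes with densities $N_w,N_b>0$.

Let $n=WT$. The *leakage* of a waveform $v$ with Fourier transform $\hat v$ is
$$\ell(v)=\int_{|t|>T/2}|v(t)|^2dt+\int_{|f|>W/2}|\hat v(f)|^2df .$$
For constants $S_a,S_j>0$, we impose average power limits and approximate time and band limits:
$$\mathbb E\|x\|^2\le S_an,\qquad \mathbb E\|j_i\|^2\le S_jn,\qquad \mathbb E\,\ell(x)\le S_a\sqrt n,\qquad \mathbb E\,\ell(j_i)\le S_j\sqrt n. \tag{2}$$
The leakage allowance only broadens the converse; the leakage of our constructions tends to zero. A jammer obeying (2) is *power-limited*. It is *density-limited* if, in addition,
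$$\mathbb E|\langle j_i,v\rangle|^4\le S_j^2\qquad\text{whenever }\|v\|=1. \tag{3}$$
Condition (3) holds for any mixture of centered circular Gaussian noises whose covariance operators have norm at most $S_j/\sqrt2$.

Put $L_t=\max(1,BT)$, $L_f=\max(1,WD)$ and $L=L_tL_f$. We assume throughout that the channel is underspread, in the sense that $L\le n/16$. Define
$$m=n/L,\qquad s=\sqrt m\ge4,\qquad \Lambda=n/\sqrt L=\sqrt{nm}.$$
A unitary rescaling of time preserves white noise, (2) and (3). We may therefore choose the time unit so that
$$T=sL_t,\qquad W=sL_f,\qquad D\le 1/s,\qquad B\le1/s. \tag{4}$$
In these units, $D=1/s$ if $L_f>1$, and $B=1/s$ if $L_t>1$.

### B. Metrics

*1) Willie:* Willie knows the scheme and may know $G$. A scheme is $\epsilon$-*covert* on a class of channels if, for each $G$ in the class, every test has false alarm and missed detection probabilities satisfying $P_{FA}+P_{MD}\ge1-\epsilon$. Equivalently, the two laws of $z$ are within total variation distance $\epsilon$.

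*2) Bob:* Bob decodes from his observation and the key. A scheme is $\delta$-*reliable* if his average error probability is at most $\delta$.

Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Logarithms are natural. Constants denoted by $C$ may change from line to line. They may depend on $\epsilon,\delta,S_a,S_j,N_w,N_b,h_b$, but never on $W,T,D,B$ or the scheme.

## III. Achievable Covert Communications: Unknown Multipath

The jammer in [7] hides an unknown path-loss by randomizing power levels. We instead randomize a covariance operator. It is parametrized so that Alice's transmission, through any channel in $\mathcal G$, amounts exactly to a small translation of the parameters.

### A. Construction

The Fourier transform exchanges $(T,D)$ with $(W,B)$ and preserves the model. We may thus assume $T\ge W$ in the units (4), so that $T\ge\sqrt n$.

*1) Alice:* Let $\psi$ be a Schwartz function with spectrum in $[-1,1]$ and orthonormal integer translates, such as a smooth Meyer scaling function [15]. Put
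$$R=s/4,\qquad \psi_R(t)=\sqrt R\,\psi(Rt),\qquad b=\lfloor m/8\rfloor\ge m/16.$$
Take a rectangular grid of points $\xi$ centered at the origin. It has $b\lfloor L_t\rfloor$ times spaced by $1/R$, and $\lfloor L_f\rfloor$ frequencies spaced by $2R$. The pulses $U_\xi\psi_R$ are orthonormal. Their spectra lie in $[-W/4,W/4]$, and the grid times lie in $[-T/4,T/4]$.

At each frequency, divide the grid into *tiles* of $b$ consecutive points. There are between $L/4$ and $L$ tiles. Each point of tile $i$ is within distance $s$ of the tile's center $c_i$. Let $\Pi_i:\mathbb C^b\to L^2$ be the operator whose columns are the pulses of tile $i$.

Alice uses a fixed set of $k$ tiles, and hence $N=kb$ pulses. Her secret codebook has independent $\mathcal{CN}(0,\sigma^2)$ entries, and she sends one entry on each pulse.

*2) Jammer:* For $r\in\mathbb Z^2$, let $d_r>0$ be proportional to $(1+|r|)^{-2}$, with $\sum_rd_r^2=1/2$. The next lemma, proved in Appendix A, expands every possible received tile in one fixed family of operators.

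**Lemma 1.** *There are operators $F_r:\mathbb C^N\to L^2$, $r\in\mathbb Z^2$, with $\sum_r\|F_r\|^2\le C$ and the following property. Let $F_{r,i}$ consist of the columns of $F_r$ belonging to tile $i$. For every $G\in\mathcal G$ there are numbers $|h_{r,i}|\le1$ such that*
$$G\,\Pi_i=\sum_rd_r^2\,h_{r,i}\,F_{r,i}. \tag{5}$$
*Each column of $G\Pi_i$ has leakage at most $Cn^{-4}$, and each column of $F_r$ has leakage at most $Cn^{-4}d_r^2$.*

For each tile, the jammer draws an infinite Hermitian array $Y^{(i)}=(Y^{(i)}_{rr'})$. All free real coordinates of these arrays are independent, with density $q(u)=\cos^2(\pi u/2)$ on $[-1,1]$. This is the classical density of least Fisher information on an interval. Given $Y=(Y^{(i)})_i$, the jammer sends centered circular Gaussian noise $j=j_0=j_1$ with covariance
$$J(Y)=A\sum_{i=1}^k\sum_{r,r'}\big(\mathbf 1\{r=r'\}+d_rd_{r'}Y^{(i)}_{rr'}\big)F_{r,i}F_{r',i}^*,$$
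where $A>0$ is chosen below.

### B. Analysis

The matrix $(d_rd_{r'}Y^{(i)}_{rr'})$ has Hilbert–Schmidt norm at most $\sqrt2/2$. Hence
$$0\preceq J(Y)\preceq2A\sum_rF_rF_r^*,$$
so $J(Y)$ is a valid trace-class covariance. Lemma 1 gives
$$\|J(Y)\|\le CA,\qquad \mathbb E\|j\|^2\le CAN,\qquad \mathbb E\,\ell(j)\le CANn^{-4}, \tag{6}$$
with absolute constants.

**Lemma 2.** *For every $G\in\mathcal G$, the total variation distance between Willie's two observation laws is at most $\sigma^2\sqrt k/A$.*

*Proof.* Given $Y$, the waveform $j+Gx$ is Gaussian. By (5), its covariance is exactly $J(Y+\Delta)$, where
$$\Delta^{(i)}_{rr'}=\frac{\sigma^2}{A}\,d_rd_{r'}\,h_{r,i}\overline{h_{r',i}},\qquad \|\Delta\|_2\le\frac{\sigma^2\sqrt k}{2A}.$$
The two observation laws are thus obtained by passing $Y$ and $Y+\Delta$ through the same random transformation. It suffices to compare the laws of $Y$ and $Y+\Delta$.

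For one coordinate,
$$\big\|\sqrt q-\sqrt{q(\cdot-u)}\big\|_2^2\le u^2\|(\sqrt q)'\|_2^2=\pi^2u^2/4.$$
This squared Hellinger distance is subadditive over countable products, and its square root bounds total variation. The distance is therefore at most $(\pi/2)\|\Delta\|_2\le\sigma^2\sqrt k/A$. ∎

### C. Covert Limit

**Theorem 1.** *There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and $L\le n/16$, the following are achieved by $\delta$-reliable schemes that are $\epsilon$-covert on $\mathcal G$ and use an uninformed jammer:*

*(a) $\log M\ge n/(CL^{1/2})$, with a density-limited jammer that Bob treats as noise;*

*(b) $\log M\ge n/(CL^{1/3})$, with a power-limited jammer that Bob cancels or does not hear.*

*Proof.* Set $\sigma^2=\min(S_a,\epsilon A/\sqrt k)$. Lemma 2 gives covertness, and Alice satisfies (2) for large $n$. Let $C_1$ be a large absolute constant.

For (a), use all tiles and set $A=S_j/C_1$. By (6), the jammer satisfies (2) and (3). Since $N\ge n/64$ and $k\le L$, we have $N\sigma^2\ge n/(C\sqrt L)$.

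For (b), use $k=\lceil L^{2/3}/4\rceil\le L^{2/3}$ tiles and set $A=S_jL^{1/3}/C_1$. Then $AN\le S_jn/C_1$, so the jammer satisfies (2). Now $\sigma^2\ge1/C$ and $N\ge n/(64L^{1/3})$.

In both cases $N\sigma^2\ge\sqrt n/C$. It remains to decode $N\sigma^2/C$ nats. Bob projects onto the pulses, after cancelling the jammer in case (b). He obtains $v=X+Z\in\mathbb C^N$, where $X$ is the codeword, $Z$ is independent of the codebook, and $\mathbb E\|Z\|^2\le CN$. He looks for a unique codeword $X'$ with $\operatorname{Re}\langle X',v\rangle\ge N\sigma^2/2$.

For the true codeword, this statistic has mean $N\sigma^2$ and variance at most $CN\sigma^2$. It therefore passes the threshold with probability at least $1-\delta/3$ for large $n$. By Markov's inequality, $\|v\|^2\le CN$ with probability at least $1-\delta/3$. Given such a $v$, the statistic of any other codeword is $\mathcal N(0,\sigma^2\|v\|^2/2)$, and passes with probability at most $e^{-N\sigma^2/C}$. A union bound completes the proof. ∎

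## IV. Converse: One Unknown Echo

Fix an echo amplitude $a>0$ and a closed disk $\mathcal D\subset\mathbb C$ of radius $R_0>0$, with $|g|+a\le1$ for all $g\in\mathcal D$. Both $a$ and $R_0$ may be arbitrarily small. We use only the two-path channels
$$\mathcal G_2=\big\{gI+ae^{i\theta}U_{(\tau,\nu)}:\ g\in\mathcal D,\ \theta\in[0,2\pi),\ 0\le\tau\le D,\ 0\le\nu\le B\big\}\subset\mathcal G .$$
In this section, constants may also depend on $a$ and $R_0$. We treat both jammers at once by setting
$$p=1\ \text{(density-limited)},\qquad p=\tfrac12\ \text{(power-limited)}.$$
Let $\gamma=(1-\epsilon-\delta)/4$.

### A. Construction

*1) Channel:* Let $\kappa\in(0,1]$ be a constant to be fixed in Lemma 5. Until then, no constant $C$ depends on $\kappa$. Draw $g,\theta,\tau,\nu$ independently of each other and of everything else:

- $g$ is uniform on $\mathcal D$, and $\theta$ is uniform on $[0,2\pi)$;
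- $\tau$ is uniform on $[0,\kappa/s]$ if $L_f>1$, and is zero otherwise;
- $\nu$ is uniform on $[0,\kappa/s]$ if $L_t>1$, and is zero otherwise.

By (4), the resulting channel lies in $\mathcal G_2$. Write $\lambda=(\tau,\nu)$.

*2) Detector:* Let $\varphi(t)=2^{1/4}e^{-\pi t^2}$, and let $Vv(\xi)=\langle v,U_\xi\varphi\rangle$ be the short-time Fourier transform. The map $V$ is an isometry from $L^2(\mathbb R)$ into $L^2(\mathbb R^2)$ [16, Ch. 3]. Applied to Willie's noise, it gives a continuous Gaussian field of variance $N_w$.

For $c\in\mathbb R^2$, define the local power of $v$ near $c$ by
$$\|v\|_c^2=\int\omega(\xi-c)\,|Vv(\xi)|^2d\xi,\qquad \omega(\xi)=\frac{e^{-|\xi|/s}}{2\pi s^2}.$$
This is a Hilbert norm, with inner product $\langle\cdot,\cdot\rangle_c$, and it is almost surely finite for the noise. We have $\int\omega=1$ and
$$\|v\|_{c'}^2\le e^{|c-c'|/s}\|v\|_c^2,\qquad \|U_\lambda v\|_c=\|v\|_{c-\lambda}\le2\|v\|_c. \tag{7}$$

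Let $\chi(t,f)=\exp\big(-\frac{|t|}{8T}-\frac{|f|}{8W}\big)$. Then $\int\chi=256n$, and $\log\chi$ is Lipschitz with constant $1/(4s)$. Willie computes
$$Q(z)=\int\chi(c)\,(1+\|z\|_c^2)^{2p}dc,\qquad \Phi_\lambda(z)=\int\chi(c)\,(1+\|z\|_c^2)^p\,e^{2\pi i[\lambda,c]}dc .$$
For a threshold $\Gamma$, he accepts $H_0$ if and only if
$$Q(z)\le\Gamma n\quad\text{and}\quad|\Phi_\lambda(z)|\le\Gamma\Lambda/\kappa. \tag{8}$$
The test uses $\lambda$, but not $g$, $\theta$ or the scheme. For $p=1$, $\Phi_\lambda$ is a quadratic feature statistic of the kind used in signal interception [17]. For $p=1/2$, the square root discounts regions where the jammer is loud.

### B. Analysis

The first lemma shows that a given power profile cannot contain much of a typical ripple.

**Lemma 3.** *For every nonzero integer $l$ and every function $u$ on $\mathbb R^2$ with $\int\chi|u|^2<\infty$,*
$$\mathbb E_\lambda\Big|\int\chi(c)\,u(c)\,e^{2\pi il[\lambda,c]}dc\Big|^2\le\frac{256\,m}{\kappa^2}\int\chi|u|^2 .$$

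*Proof.* Let $\chi_1(t)=e^{-|t|/(8T)}$. Consider the map $u\mapsto\int\chi_1(t)u(t)e^{2\pi il\nu t}dt$ from $L^2(\chi_1dt)$ to $L^2$ of the law of $\nu$. If $L_t>1$, Plancherel's theorem and $\chi_1^2\le\chi_1$ bound its squared norm by $s/\kappa$. If $L_t=1$, Cauchy–Schwarz bounds it by $\int\chi_1=16s$. The same bounds hold in the frequency coordinate. The map in the lemma is the tensor product of these two maps. ∎

The second lemma shows that the echo acts locally as a phase rotation. Define
$$r_c=U_\lambda x-e^{2\pi i[\lambda,c]}x .$$

**Lemma 4.** *Let $w$ be a positive function on $\mathbb R^2$ such that $\log w$ is Lipschitz with constant $3/(4s)$. For $x\in L^2$ and $|\lambda|\le2\kappa/s$,*
$$\int w\,|Vx|^2\le C\int w(c)\|x\|_c^2\,dc,\qquad \int w(c)\|r_c\|_c^2\,dc\le C\kappa^2\int w(c)\|x\|_c^2\,dc .$$

The proof is in Appendix B.

### C. Hypothesis Test

Under $H_0$ we have $\mathbb E\,Q(z)\le Cn$. For $p=1/2$, this follows from (2) and $\int\|j_0\|_c^2dc=\|j_0\|^2$. For $p=1$, it follows from (3) and Jensen's inequality, which give
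$$\mathbb E\|z\|_c^4\le\int\omega(\xi-c)\,\mathbb E|Vz(\xi)|^4d\xi\le C.$$
Since $z$ is independent of $\lambda$ under $H_0$, Lemma 3 gives $\mathbb E|\Phi_\lambda(z)|^2\le C\Lambda^2/\kappa^2$. By Markov's inequality, we can fix $\Gamma$, independently of $\kappa$, so that
$$\mathbb E_\lambda P_{FA}\le\gamma. \tag{9}$$

Under $H_1$, write $z=y+Gx$ with $y=j_1+N^{(w)}$, and define
$$\rho_c=1+\|y\|_c^2+\|x\|_c^2,\qquad \mu=\int\chi(c)\,\rho_c^{\,p-1}\|x\|_c^2\,dc .$$
Note that $\mu\le\|x\|^2<\infty$. By (7), Lemma 4 applies to $w=\chi\rho^{p-1}$.

The next lemma is the core of the converse. It concerns a fixed pair $(x,y)$, so dependence between Alice and the jammer plays no role.

**Lemma 5.** *There are constants $\kappa$ and $C$ with the following property. Suppose that, for a fixed pair $(x,y)$, the signal $y+Gx$ satisfies (8) with probability at least $\gamma$ over the random channel. Then*
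$$\int\chi(c)\,\rho_c^{2p}\,dc\le Cn\qquad\text{and}\qquad\mu\le C\Lambda. \tag{10}$$

*Proof.* **Step 1: the first bound.** For some $(\theta,\lambda)$, the accepted values of $g$ fill at least a fraction $\gamma$ of $\mathcal D$. Two of them, $g$ and $g'$, are then at least $R_0\sqrt\gamma/2$ apart. In the norm $(\int\chi\|\cdot\|_c^{4p}dc)^{1/(4p)}$, both received signals have size at most $(\Gamma n)^{1/(4p)}$. Their difference is $(g-g')x$, so $x$ has size at most $Cn^{1/(4p)}$. By (7), the same holds for $Gx$, and hence for $y$. This proves the first bound, with $C$ independent of $\kappa$.

**Step 2: replacing the echo by a phase.** Let $P_c(v)=(1+\|y+v\|_c^2)^p$. Its gradient with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle_c$ is
$$\nabla P_c(v)=2p\,(1+\|y+v\|_c^2)^{p-1}(y+v).$$
We claim that
$$\|\nabla P_c(v)-\nabla P_c(0)\|_c\le C\rho_c^{\,p-1}\|x\|_c\qquad\text{if }\|v\|_c\le2\|x\|_c. \tag{11}$$
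For $p=1$ this is immediate. For $p=1/2$, $\nabla P_c(v)$ is the second component of the unit vector in the direction $(1,y+v)$. The left side is then at most $2\min\{1,\|v\|_c(1+\|y\|_c^2)^{-1/2}\}$, which gives (11).

Put $\alpha_c=\theta+2\pi[\lambda,c]$, so that $Gx=(g+ae^{i\alpha_c})x+ae^{i\theta}r_c$. Integrating the gradient along the segment from $(g+ae^{i\alpha_c})x$ to $Gx$ and using (11),
$$P_c(Gx)=P_c\big((g+ae^{i\alpha_c})x\big)+\operatorname{Re}\langle\nabla P_c(0),ae^{i\theta}r_c\rangle_c+O\big(\rho_c^{\,p-1}\|x\|_c\|r_c\|_c\big).$$
The middle term may be large, but it does not depend on $g$. Multiply by $\chi(c)e^{i\alpha_c}$ and integrate. Every term is at most $C\rho_c^{\,p}$ in modulus, so the integrals exist. By Cauchy–Schwarz and Lemma 4, the last term contributes at most $C\kappa\mu$. Thus
$$\big|e^{i\theta}\Phi_\lambda(y+Gx)-\Psi(g,\theta,\lambda)+v_0(\theta,\lambda)\big|\le C\kappa\mu, \tag{12}$$
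where $v_0(\theta,\lambda)\in\mathbb C$ does not depend on $g$, and
$$\Psi(g,\theta,\lambda)=\int\chi(c)\,e^{i\alpha_c}P_c\big((g+ae^{i\alpha_c})x\big)dc .$$

**Step 3: removing the oscillating terms.** Let $u_l(c,g)$ be the $l$th Fourier coefficient of the function $\alpha\mapsto e^{i\alpha}P_c((g+ae^{i\alpha})x)$. This function is bounded by $(2\rho_c)^p$, so $\sum_l|u_l(c,g)|^2\le4\rho_c^{2p}$.

As a function of $\theta$, $\Psi$ has $l$th Fourier coefficient $\int\chi(c)u_l(c,g)e^{2\pi il[\lambda,c]}dc$. The zeroth coefficient does not depend on $\lambda$; call it $\Psi_0(g)$. Parseval's identity, Lemma 3 and Step 1 give, for every $g$,
$$\mathbb E_{\theta,\lambda}|\Psi-\Psi_0(g)|^2\le\frac{Cm}{\kappa^2}\int\chi\rho^{2p}\le\frac{C\Lambda^2}{\kappa^2}.$$
Hence $|\Psi-\Psi_0(g)|\le C\Lambda/\kappa$ outside a set of channels of probability $\gamma/2$.

With probability at least $\gamma/2$, this bound and (8) both hold. By Fubini's theorem and (12), we can fix $(\theta,\lambda)$ and a set $\mathcal A\subset\mathcal D$ of area at least $\gamma\pi R_0^2/2$ such that
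$$|\Psi_0(g)-v_0|\le\eta:=C(\kappa\mu+\Lambda/\kappa)\qquad\text{for all }g\in\mathcal A. \tag{13}$$

**Step 4: convexity.** Identify $\mathbb C$ with $\mathbb R^2$, and define $\Xi(h)=\int\chi(c)P_c(hx)\,dc$. Each function $h\mapsto P_c(hx)$ is the norm or the squared norm of an affine map. It is smooth, with second derivatives bounded by $C\|x\|_c^2$. So $\Xi$ is convex and twice continuously differentiable.

Write $E=1+\|y+hx\|_c^2$. The Laplacian of $P_c(hx)$ in $h$ is
$$4pE^{p-1}\|x\|_c^2-4p(1-p)E^{p-2}|\langle y+hx,x\rangle_c|^2\ \ge\ 4p^2E^{p-1}\|x\|_c^2 .$$
For $|h|\le1$ we have $E\le2\rho_c$. The Laplacian of $\Xi$ is therefore at least $\mu/2$ on the unit disk.

Let $\Xi_a(g)$ be the average of $\Xi$ over the disk of radius $a$ about $g$. By the divergence theorem,
$$\nabla\Xi_a(g)=\frac1{\pi a}\int_0^{2\pi}e^{i\alpha}\,\Xi(g+ae^{i\alpha})\,d\alpha=\frac2a\Psi_0(g).$$
Now set $\Upsilon(g)=\Xi_a(g)-\frac2a\operatorname{Re}(\overline{v_0}\,g)$. This function is convex, and its Laplacian is at least $\mu/2$ on $\mathcal D$. By (13), its gradient has size at most $2\eta/a$ on $\mathcal A$. Since $\mathcal D$ has diameter at most two, convexity gives
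$$\Upsilon\le\min_{\mathcal D}\Upsilon+4\eta/a$$
on $\mathcal A$, and hence on the closed convex hull of $\mathcal A$.

This hull has perimeter at most $2\pi R_0$. The inradius of a planar convex set is at least its area divided by its perimeter, so the hull contains a disk of radius $R_1=\gamma R_0/4$. By the Laplacian bound, the mean of $\Upsilon$ on the boundary of that disk exceeds its value at the center by at least $\mu R_1^2/8$. Therefore $\mu R_1^2/8\le4\eta/a$, that is,
$$\mu\le C_*(\kappa\mu+\Lambda/\kappa),$$
with $C_*$ independent of $\kappa$. Choosing $\kappa=\min\{1,1/(2C_*)\}$ proves the second bound. ∎

From now on, $\kappa$ has this value.

### D. Covert Limit

To turn (10) into a bound on information, we use two facts proved in Appendix C. Let $\Omega=[-T,T]\times[-W,W]$, let $\vartheta(u)=\min(|u|^2,|u|)$, and let $Z\sim\mathcal{CN}(0,N_b)$ be independent of the channel input.

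**Lemma 6.** *If $x$ is a random waveform with finitely many values, then*
$$I(x;x+N^{(b)})\le2\int_\Omega I\big(Vx(\xi);Vx(\xi)+Z\big)\,d\xi+\frac{2\,\mathbb E\,\ell(x)}{N_b}.$$

**Lemma 7.** *If $X$ is a complex random variable with finitely many values, then $I(X;X+Z)\le C\,(\mathbb E\,\vartheta(X))^{2/3}$.*

**Theorem 2.** *Let $L\le n/16$ and $\epsilon+\delta<1$. Every $\delta$-reliable scheme that satisfies (2) and is $\epsilon$-covert on $\mathcal G_2$ obeys*
$$\log M\le C\,n/L^{1/3}.$$
*If the jammer is density-limited, then*
$$\log M\le C\,n/L^{1/2}.$$
*The jammer may depend on the key and on whether Alice transmits, and Alice and Bob may know its waveform.*

*Proof.* By covertness and (9), the test (8) accepts under $H_1$ with probability at least $1-\epsilon-\gamma$, averaged over the channel. Let $\mathcal E$ be the event that $(x,y)$ satisfies (10). Outside $\mathcal E$, Lemma 5 bounds the conditional acceptance probability by $\gamma$. Hence
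$$P(\mathcal E)\ge1-\epsilon-2\gamma=\delta+2\gamma .$$

Let $\mathsf S=(\mathsf K,N^{(w)})$. It determines $j_1$ and $y$, and is independent of the message. The event $\mathcal E$ depends only on $\mathsf S$ and the message. We use primes for quantities conditioned on $\mathcal E$; this conditioning leaves Bob's noise unchanged and independent. Put
$$I'=I'(x;x+N^{(b)}\mid\mathsf S).$$

Under $P'$, Bob is correct with probability at least $2\gamma$. Also, the joint law of $\mathsf S$ and the message under $P'$ is at most $1/P(\mathcal E)$ times their original law. So a decoder whose observation is independent of the message given $\mathsf S$ is correct with probability at most $1/(2\gamma M)$. Data processing for relative entropy gives
$$I'\ge2\gamma\log(2\gamma M)-\log2. \tag{14}$$

To bound $I'$ from above, apply Lemma 6 given $\mathsf S$. The leakage contributes at most $C\sqrt n\le C\Lambda$. Note that $\chi\ge e^{-1/4}$ on $\Omega$.

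*Density-limited jammer.* Here $p=1$. On $\mathcal E$, Lemma 4 gives $\int_\Omega|Vx|^2\le C\mu\le C\Lambda$. Since $I(X;X+Z)\le\mathbb E|X|^2/N_b$, we obtain $I'\le C\Lambda=Cn/L^{1/2}$.

*Power-limited jammer.* Here $p=1/2$. Put $\beta_\xi=(1+\|y\|_\xi^2)^{1/2}\ge1$, which is a function of $\mathsf S$. We claim that
$$\frac{\vartheta(Vx(\xi))}{\beta_\xi}\le\sqrt2\;\frac{|Vx(\xi)|^2+\|x\|_\xi^2}{\sqrt{\rho_\xi}} .$$
If $\|x\|_\xi\le\beta_\xi$, this follows from $\vartheta(u)\le|u|^2$ and $\rho_\xi\le2\beta_\xi^2$. Otherwise, it follows from $\rho_\xi\le2\|x\|_\xi^2$ and
$$\vartheta(u)\le|u|\le\frac{|u|^2+\|x\|_\xi^2}{2\|x\|_\xi}.$$
By Lemma 4 and (10), on $\mathcal E$ we thus have
$$\int_\Omega\frac{\vartheta(Vx)}{\beta}\le C\Lambda,\qquad\int_\Omega\beta^2\le Cn .$$
Lemma 7 and Hölder's inequality now give
$$\begin{aligned}I'&\le C\,\mathbb E'\!\int_\Omega\big(\mathbb E'[\vartheta(Vx(\xi))\mid\mathsf S]\big)^{2/3}d\xi+C\Lambda\\ &\le C\Big(\mathbb E'\!\int_\Omega\frac{\vartheta(Vx)}{\beta}\Big)^{2/3}\Big(\mathbb E'\!\int_\Omega\beta^2\Big)^{1/3}+C\Lambda\\ &\le C\Lambda^{2/3}n^{1/3}=C\,n/L^{1/3}.\end{aligned}$$
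In both cases, (14) completes the proof. ∎

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. In the model of Section II, let $M^*$ be the largest number of messages in a $\delta$-reliable scheme that is $\epsilon$-covert on $\mathcal G$, or on any class between $\mathcal G_2$ and $\mathcal G$. Uniformly over $W,T,D,B$ with $WT\ge n_0$ and $L\le WT/16$,*
$$\log M^*=\begin{cases}\Theta\big(WT/L^{1/2}\big),&\text{for density-limited jammers},\\ \Theta\big(WT/L^{1/3}\big),&\text{for power-limited jammers}.\end{cases}$$
*Uninformed jammers attain both orders. The construction for the second order requires that Bob cancel the jammer or not hear it.*

**Remark 1 (peak-limited jammers).** The converse uses (3) only for the pulses $U_\xi\varphi$. If $W$, $D$ and $B>0$ are fixed and $BT\ge1$, the time unit in (4) does not depend on $T$. A fixed bound on $|j_0(t)|$ then bounds $|\langle j_0,U_\xi\varphi\rangle|$. Thus the upper bound $O(\sqrt T)$ also holds for every jammer with a fixed peak power.

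**Remark 2 (Willie's knowledge).** The converse needs Willie to know something about the channel that the jammer does not; in (8), this is $\lambda$. Suppose instead that $G$ is drawn from a public distribution on $\mathcal G$ and is hidden from Willie too. Then the decoy idea of [7] applies. Let Alice use all tiles, and let the jammer send the sum of a random number of independent copies of $Gx$, with this number uniform on $\{0,\dots,\lceil1/\epsilon\rceil-1\}$. Alice adds one copy, which changes Willie's law by at most $\epsilon$ in total variation. Since $\|G\|\le1$, a small constant $\sigma^2$ satisfies (2) and (3), and the throughput is of order $WT$.

## V. Conclusion

We have determined the order of the covert throughput with a jammer when Alice's underspread multipath channel to Willie is unknown to the legitimate parties but may be known to him. Relative to the linear law of [7], the throughput falls by a factor of order $L^{1/2}$ for density-limited jammers, and $L^{1/3}$ for power-limited jammers that Bob can cancel. One echo and a slightly uncertain direct gain cause the full loss, and coordination with a jammer that does not know the message cannot prevent it. In this model, a throughput proportional to $WT$ is possible exactly when $L$ stays bounded.

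We have not determined the constants or the key length, and our constructions assume a known channel from the jammer to Willie. For a power-limited jammer that Bob hears and whose waveform he does not know, our results place the throughput between the two laws. Its exact order remains open.

## Appendix A: Proof of Lemma 1

For $u\in[-2,2]^2$, put $\lambda=u/s$. Let $F(u):\mathbb C^N\to L^2$ have one column for each grid point $\xi$ in use. If $\xi$ belongs to tile $i$, that column is
$$e^{-2\pi i[\lambda,c_i]}U_\lambda U_\xi\psi_R=e^{2\pi i[\lambda,\xi-c_i]}\,U_\xi U_\lambda\psi_R,$$
where the equality is (1).

We first show that each derivative of $F(u)$ of order at most six has operator norm bounded by an absolute constant. The phase factors form a diagonal operator with bounded derivatives, because $|\xi-c_i|\le s$. Next, undo the dilation by $R$. The grid becomes a subset of a translate of $\mathbb Z\times2\mathbb Z$, and $U_\lambda\psi_R$ becomes $U_{(u_1/4,\,4u_2/m)}\psi$. This window and its $u$-derivatives of order at most six lie in a fixed bounded set of Schwartz functions. For any $v$ in that set,
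$$|\langle U_\xi v,U_{\xi'}v\rangle|\le C(1+|\xi-\xi'|)^{-3}.$$
Schur's test bounds the Gram matrix, and hence the operator with columns $U_\xi v$. The product rule proves the claim.

Every column of $F(u)$ has spectrum in $|f|\le W/4+2/s\le W/2$. Each grid time is at least $T/4$ from the ends of $[-T/2,T/2]$. After undoing the dilation, this distance is $RT/4\ge\sqrt n/4$. By Schwartz decay, every column and each of its derivatives of order at most six has leakage at most $Cn^{-4}$.

Multiply $F$ by a smooth cutoff that equals one on $[-1,1]^2$ and is supported in $(-2,2)^2$. Expand the product in a Fourier series of period four, and write its coefficients as $d_r^2F_r$. Integrating by parts six times gives $\|F_r\|\le Cd_r$. Since $\sqrt\ell$ is a seminorm, the same argument bounds the leakage of each column of $F_r$ by $Cn^{-4}d_r^2$. On $[-1,1]^2$,
$$F(u)=\sum_rd_r^2\,e^{\pi i\,r\cdot u/2}F_r .$$
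For $G=\sum_la_lU_{\lambda_l}\in\mathcal G$, we have $s\lambda_l\in[-1,1]^2$. Thus (5) holds with
$$h_{r,i}=\sum_la_l\,e^{2\pi i[\lambda_l,c_i]}\,e^{\pi i s\,r\cdot\lambda_l/2},\qquad|h_{r,i}|\le1 .$$
The leakage bound for $G\Pi_i$ follows from the triangle inequality. ∎

## Appendix B: Proof of Lemma 4

The Lipschitz condition on $\log w$ and the form of $\omega$ give
$$\frac{w(\xi)}C\le\int w(c)\,\omega(\xi-c)\,dc\le\int w(c)\,\omega(\xi-c)\Big(1+\frac{|\xi-c|^2}{s^2}\Big)dc\le Cw(\xi). \tag{15}$$
The first claim follows by Fubini's theorem.

For the second, put $v=U_{-\lambda}\varphi-\varphi$. By (1),
$$Vr_c(\xi)=\big(e^{2\pi i[\lambda,\xi]}-e^{2\pi i[\lambda,c]}\big)Vx(\xi)+e^{2\pi i[\lambda,\xi]}\langle x,U_\xi v\rangle .$$
The first term has modulus at most $4\pi\kappa\,|\xi-c|\,|Vx(\xi)|/s$. By (15), it contributes at most $C\kappa^2\int w|Vx|^2$.

For the second term, a Gaussian integral gives
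$$V(U_{-\lambda}\varphi)(\zeta)=e^{-\pi i[\lambda,\zeta]}e^{-\pi|\lambda+\zeta|^2/2}.$$
Differentiating in $\lambda$ shows that $|Vv(\zeta)|\le C|\lambda|e^{-|\zeta|^2}$ for $|\lambda|\le1$. Since $V$ is an isometry, Cauchy–Schwarz yields
$$|\langle x,U_\xi v\rangle|^2\le\Big(\int|Vx(\xi+\zeta)|\,|Vv(\zeta)|\,d\zeta\Big)^2\le C\kappa^2\int|Vx(\xi+\zeta)|^2e^{-|\zeta|^2}d\zeta .$$
By (15) and $w(\xi)\le e^{|\zeta|}w(\xi+\zeta)$, this term also contributes at most $C\kappa^2\int w|Vx|^2$. The first claim now gives the second. ∎

## Appendix C: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* For $v\in L^2$, Plancherel's theorem gives
$$\int|Vv(t,f)|^2df=\int|v(t')|^2\varphi(t'-t)^2dt'.$$
The density $\varphi^2$ has variance $1/(4\pi)$, and $T\ge4$. So the energy of $Vv$ in $|t|>T$ is at most $\int_{|t|>T/2}|v|^2+\|v\|^2/4$. The analogous bound holds in frequency. Therefore
$$\|v\|^2\le2\int_\Omega|Vv|^2+2\ell(v). \tag{16}$$

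We use the identity of Guo, Shamai and Verdú [18]. For a complex random vector $X$ with finite second moment and independent standard circular Gaussian noise $Z_0$,
$$I(X;\sqrt{u_0}\,X+Z_0)=\int_0^{u_0}\mathbb E\big\|X-\mathbb E[X\mid\sqrt u\,X+Z_0]\big\|^2du .$$
It applies to $x$ because the values of $x$ span a finite-dimensional space.

Let $v$ be the error in estimating $x$ at signal-to-noise ratio $u$. Conditional expectation commutes with bounded linear maps, so $\mathbb E\,\ell(v)\le\mathbb E\,\ell(x)$. For the same reason, $\mathbb E|Vv(\xi)|^2$ is the least mean-square error in estimating $Vx(\xi)$ from the whole observation. This is at most the error obtained from the single matched-filter output at $\xi$, which is $\sqrt u\,Vx(\xi)$ plus standard noise. Take expectations in (16), integrate over $0\le u\le1/N_b$, and apply the identity on both sides. ∎

*Proof of Lemma 7.* Put $v=\mathbb E\,\vartheta(X)$, and let $X^\circ$ be a nearest point to $X$ in $\mathbb Z+i\mathbb Z$. With $H$ denoting entropy,
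$$I(X;X+Z)\le H(X^\circ)+I(X;X+Z\mid X^\circ)\le H(X^\circ)+\mathbb E|X-X^\circ|^2/N_b .$$
We have $\mathbb E|X-X^\circ|^2\le\min(v,1)\le v^{2/3}$.

Each real coordinate of $X^\circ$ has absolute value at most $4\vartheta(X)$. Comparison with a two-sided geometric law shows that an integer random variable with mean absolute value at most $u$ has entropy at most
$$\log(1+2u)+u\log(1+1/u)\le Cu^{2/3}.$$
Taking $u=4v$ completes the proof. ∎
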